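# A Short Proof of the Error Bound for Multitask Smoothed Support Vector Machines

Claude

*Autonomous unpublished manuscript*

**Abstract:** We revisit the multitask smoothed support vector machine of Peng, Wang, Liu and Lian (2026) and give a short, self-contained proof of their estimation error bound. The smoothing bias is handled by one change of variables, because the smoothed and original hinge losses differ by a function whose integral has order $h^2$. The stochastic error is handled by Markov's inequality, applied after a multiple of the penalty norm has been subtracted from the empirical process. The proof needs no bound on the score, no comparison of Hessians, no truncation or peeling, and no concentration inequality for suprema. It gives the full theorem under fewer assumptions and also covers the unsmoothed loss. The same two lemmas yield the variable selection theorem of that paper under a weaker bandwidth condition.

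**Key words and phrases:** Convolution smoothing, hinge loss, multitask learning, offset Rademacher process, support vector machine, variable selection.

## 1. Introduction

The support vector machine (SVM) of Cortes and Vapnik (1995) fits a classifier by minimizing the hinge loss. For linear rules, Koo et al. (2008) analyzed the population score and Hessian, and Peng et al. (2016) bounded the error of the $\ell_1$-penalized estimator in high dimensions. Convolution smoothing, developed for quantile regression by Fernandes et al. (2021) and Tan et al. (2022), was applied to sparse SVMs by Wang et al. (2023) and Zhou et al. (2026).

Peng et al. (2026) extended this approach to several related tasks, writing each coefficient vector as a sparse common part plus a row-sparse deviation. Their main result, Theorem 1, bounds the estimation error by a stochastic term plus a smoothing bias of order $h^2$. Their Theorem 2 gives support recovery under further conditions.

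Existing proofs of such bounds have several stages. One usually bounds the empirical score to place the error in a cone, and then establishes curvature of the empirical loss on that cone (Negahban et al., 2012; Peng et al., 2016; Dedieu, 2019). The more direct argument of van de Geer (2008) works with loss values, and uses Bousquet's concentration inequality to pass from an expected supremum to a tail bound. Chinot et al. (2020) give a general theorem for penalized convex Lipschitz losses, assuming a design that is sub-Gaussian in every direction. In these results the loss being minimized also defines the target, so smoothing requires additional work. Peng et al. (2026, Remark 1) describe two further estimates, one for the bias of the score and one for the error in the Hessian. Our account of their proof is based on their main text, as we have not seen their supplement.

This paper makes three contributions. First, we replace the two smoothing estimates by one Lipschitz bound on the difference between the smoothed and unsmoothed risks. Second, we replace all the probabilistic steps by one first-moment calculation, which treats intercepts, common effects and deviations together. These two bounds give a single inequality that implies both the cone condition and the rate. Third, we deduce variable selection consistency from the same two bounds.

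Several ingredients are borrowed. Subtracting an offset inside a Rademacher supremum follows Liang et al. (2015), who use a quadratic offset. The contraction principle is due to Ledoux and Talagrand (1991), and we reproduce the short proof of Meir and Zhang (2003), which allows an additive term. Localization by convexity appears in van de Geer (2007, 2008), and the splitting of the penalty in Bickel et al. (2009). Integrating along the coordinate with the largest coefficient is taken from Peng et al. (2026); see also Koo et al. (2008). For support recovery we use the primal–dual witness argument of Wainwright (2009).

### 1.1 Organization and Notations

Section 2 sets up the estimator, Section 3 states the results, and Section 4 concludes. Complete proofs follow in the Supplementary Material, where Sections S1 and S2 prove the error bound.

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. Row $j$ of a matrix $A$ is the vector $A_j$, and $\|A\|_{2,1}=\sum_j\|A_j\|$. The sub-Gaussian norm is $\|Y\|_{\psi_2}=\inf\{t>0:\mathbb E\exp(Y^2/t^2)\le2\}$. Constants do not depend on the sample sizes, dimension, number of tasks, sparsity, $h$ or $\lambda$. The constant $C$ may change from line to line.

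## 2. Multitask Smoothed SVM in Matrix Form

### 2.1 Problem Formulation

There are $N$ independent observations $(x_i,y_i)\in\mathbb R^p\times\{-1,1\}$, divided among $M$ tasks. The $n_m$ observations in task $m$ have a common law, with expectation $\mathbb E^{(m)}$. Put $\tilde x=(1,x^\top)^\top$, with coordinates indexed by $0,\dots,p$.

Task $m$ has parameter $\theta^{(m)}=(b^{(m)},(\mu+\alpha^{(m)})^\top)^\top$, where each row of $A=(\alpha^{(1)},\dots,\alpha^{(M)})$ sums to zero. The triples $(b,\mu,A)$ are thus in linear bijection with the matrices $\Theta=(\theta^{(1)},\dots,\theta^{(M)})\in\mathbb R^{(p+1)\times M}$. If observation $i$ belongs to task $m$, let $X_i$ be the matrix with $y_i\tilde x_i$ in column $m$ and zeros elsewhere. Its margin is then $\langle X_i,\Theta\rangle$.

Let $\phi(z)=(1-z)_+$ and $\phi_h=\phi*K_h$, where $K_h(v)=K(v/h)/h$. We also allow $h=0$, with $\phi_0=\phi$. Define

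$$
L(\Theta)=\frac1N\sum_{i=1}^N\phi_h(\langle X_i,\Theta\rangle),\qquad
R(\Theta)=\frac1N\sum_{i=1}^N\mathbb E\,\phi(\langle X_i,\Theta\rangle),\qquad
\mathcal P(\Theta)=\|\mu\|_1+\lambda_g\|A\|_{2,1}.
$$

The estimator $(\widehat b_h,\widehat\mu_h,\widehat A_h)$ is any minimizer of the convex function $F=L+\lambda\mathcal P$. The target $\Theta^*$, or $(b^*,\mu^*,A^*)$, is the minimizer of the unsmoothed risk $R$. The Hessian of the unsmoothed risk of task $m$ is

$$
H^{(m)}(\theta)=\mathbb E^{(m)}[\phi''(y\tilde x^\top\theta)\,\tilde x\tilde x^\top],
$$

where $\phi''$ is the Dirac mass at $1$.

A perturbation $D$ of $\Theta^*$ has columns $\delta^{(m)}$ and corresponds to a triple $(u,v,\Delta)$. We use the norms

$$
|D|=M^{-1/2}\|D\|_F,\qquad \Omega(D)=M^{-1/2}\sum_{j=0}^p\|D_j\|,\qquad \Omega^*(V)=M^{1/2}\max_{0\le j\le p}\|V_j\|,
$$

where $\Omega^*$ is dual to $\Omega$. Since $D_j=v_j\mathbf 1+\Delta_j$ is an orthogonal decomposition for $j\ge1$,

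$$
|D|^2=M^{-1}\|u\|^2+\|v\|^2+M^{-1}\|\Delta\|_F^2,\qquad |D|\le\Omega(D)\le\sqrt{p+1}\,|D|. \tag{2.1}
$$

## 3. Theoretical Analysis

As in Peng et al. (2026), we assume throughout that the tasks are balanced and that $\lambda_g\asymp M^{-1/2}$. That is, for constants $c_-,c_+>0$ and $\gamma\ge1$,

$$
\frac{c_-}{M}\le\frac{n_m}{N}\le\frac{c_+}{M},\qquad \gamma^{-1}\le\sqrt M\lambda_g\le\gamma. \tag{3.1}
$$

### 3.1 Estimation Error Bounds

Let $S_\mu$ be the support of $\mu^*$ and $S_\alpha$ the row support of $A^*$, with sizes $s_\mu$ and $s_\alpha$. Put $r_s=\sqrt{s_\mu+s_\alpha}$ and

$$
U(D)=M^{-1/2}\|u\|,\qquad \mathcal P_S(D)=\|v_{S_\mu}\|_1+\lambda_g\|\Delta_{S_\alpha}\|_{2,1},\qquad \mathcal P_{S^c}=\mathcal P-\mathcal P_S .
$$

The triangle and Cauchy–Schwarz inequalities give

$$
\Omega\le\gamma(U+\mathcal P_S+\mathcal P_{S^c}),\qquad U(D)\le|D|,\qquad \mathcal P_S(D)\le\gamma r_s|D|. \tag{3.2}
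$$

**Condition 1.** In every task, $\|x_j\|_{\psi_2}\le K_x$ for all $j$.

**Condition 2.** The number $\beta_{\min}=\min_m\|\mu^*+\alpha^{*(m)}\|_\infty$ is positive, and $\sqrt M\lambda r_s=o(\beta_{\min})$.

In particular $r_s\ge1$. When working within one task, we label as $x_1$ a covariate whose target coefficient has the largest absolute value. The other covariates form $x_{-1}$.

**Condition 3.** Let $\mathbb C=\{D:\mathcal P_{S^c}(D)\le3\mathcal P_S(D)+U(D)\}$. For a sufficiently large constant $C_1$ and some $C_2>0$,

$$
\lambda_{\min}\{H^{(m)}(\theta^{*(m)}+\delta^{(m)})\}\ge C_2
$$

for all $m$ and all $D\in\mathbb C$ with $|D|\le C_1\lambda r_s$.

**Condition 4.** In every task and for each value of $y$, the conditional density $f(\cdot\mid x_{-1})$ of $x_1$ is continuously differentiable. For each unit vector $a\in\mathbb R^{p-1}$,

$$
\sup_{t}\,(1+|t|+|a^\top x_{-1}|)\{f(t\mid x_{-1})+|f'(t\mid x_{-1})|\}\le\mathcal E(x_{-1}).
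$$

The envelope $\mathcal E$ may depend on $m$, $y$ and $a$, and satisfies $\mathbb E^{(m)}[\mathcal E(x_{-1})\mid y]\le C_3$.

**Condition 5.** The kernel $K$ is a symmetric probability density with $\kappa=\int t^2K(t)\,dt\le C$.

**Remark 1.** Each condition is implied by the one with the same number in Peng et al. (2026), where $\beta_{\min}$ is written $\beta^*_{1,\min}$. We have removed the eigenvalue bound from Condition 1, the requirement $h=o(\beta_{\min}^2)$ from Condition 2, and the quadratic terms from Condition 4. In Condition 3 it suffices that $C_1\ge C_0:=5\gamma/(c_-C_2)$.

Define

$$
a_N=\sqrt{\frac{M+\log(p\vee N)}{N}},\qquad d_N=a_N+\Big(\frac h{\beta_{\min}}\Big)^2,\qquad \rho_N=C_0r_s\lambda .
$$

By Condition 2, $\sqrt M\rho_N\le\beta_{\min}/2$ for all large $N$. This inequality is the only sense in which $N$ must be large in the next theorem.

**Theorem 1.** *Assume (3.1) and Conditions 1–5, and let $h\ge0$. For every $k>0$ there is a constant $C$ such that, if $\lambda\ge Cd_N$, then with probability at least $1-(p\vee N)^{-k}$ a minimizer of $F$ exists and every minimizer satisfies*

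$$
\frac1{\sqrt M}\|\widehat b_h-b^*\|+\|\widehat\mu_h-\mu^*\|+\frac1{\sqrt M}\|\widehat A_h-A^*\|_F\le\sqrt3\,C_0\,r_s\lambda .
$$

**Remark 2.** This contains Theorem 1 of Peng et al. (2026), and does not need their assumption $\log^3(p\vee N)=O(N)$. The case $h=0$ is the extension to the unsmoothed estimator that they suggest, without proof, at the end of their Section 3.

### 3.2 Variable Selection Consistency

Write $A_j=T\mathbf a_j$, where $\mathbf a_j\in\mathbb R^{M-1}$ and $T=(-\mathbf 1_{M-1},I_{M-1})^\top$. Then $\vartheta=(b,\mu,\mathbf a_1,\dots,\mathbf a_p)$ is a system of free linear coordinates for $\Theta$. The active block $\mathcal I$ consists of $b$, the $\mu_j$ with $j\in S_\mu$, and the $\mathbf a_j$ with $j\in S_\alpha$. Let $\Gamma$ be the Hessian of $L$ with respect to $\vartheta$ at the target $\vartheta^*$. On the penalized coordinates, the norm dual to $\mathcal P$ is

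$$
\|\zeta\|_{\mathcal D}=\max\Big\{\|\zeta_\mu\|_\infty,\ \lambda_g^{-1}\max_j\|T(T^\top T)^{-1}\zeta_{\mathbf a_j}\|\Big\}.
$$

Subvectors are padded with zeros when $\mathcal P$ or $\|\cdot\|_{\mathcal D}$ is applied to them.

**Condition 6.** With probability tending to one, $\Gamma_{\mathcal{II}}$ is invertible.

**Condition 7.** There are constants $\eta_0\in(0,1)$ and $C_b$ such that, with probability tending to one, $Q=\Gamma_{\mathcal I^c\mathcal I}\Gamma_{\mathcal{II}}^{-1}$ satisfies

$$
\|Q\zeta\|_{\mathcal D}\le(1-\eta_0)\|\zeta\|_{\mathcal D}+C_bM^{-1/2}\|\zeta_b\|\quad\text{for all $\zeta$ indexed by $\mathcal I$}.
$$

**Condition 8.** We have $r_s\lambda=o(\nu_N)$, where $\nu_N=\min\{\min_{j\in S_\mu}|\mu_j^*|,\ M^{-1/2}\min_{j\in S_\alpha}\|A^*_j\|\}$.

Condition 6 weakens the eigenvalue condition of Peng et al. (2026). By linearity, Condition 7 is equivalent to their three irrepresentability inequalities. Condition 8 is unchanged.

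**Theorem 2.** *Assume (3.1) and Conditions 1–8, and let $K$ have a bounded continuous derivative. Suppose that $d_N=o(\lambda)$, $h=o(\beta_{\min}^2)$ and*

$$
\sqrt M\,r_s^3\,\lambda\log(p\vee N)=o(h). \tag{3.3}
$$

*Then, with probability tending to one, for every minimizer of $F$ the support of $\widehat\mu_h$ is $S_\mu$ and the row support of $\widehat A_h$ is $S_\alpha$.*

This contains Theorem 2 of Peng et al. (2026). Their bandwidth condition is $\log^{3/2}(p\vee N)M^2q_Nr_s^2\lambda=o(h)$, where $q_N=M+s_\mu+(M-1)s_\alpha\ge r_s$, and it implies (3.3).

## 4. Conclusions

The error bound for the multitask smoothed SVM depends on three properties of the smoothed loss: it is convex, it is 1-Lipschitz, and it lies within $O(h^2)$ of the hinge loss in $L^1(\mathbb R)$. The proof never differentiates this loss, which is why the bandwidth may be zero. Support recovery does use derivatives, since Conditions 6 and 7 concern the empirical Hessian. We do not address support recovery for the unsmoothed estimator.

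## Supplementary Material

We quote one elementary fact (Vershynin, 2018, Proposition 2.6.1). For independent, centered, sub-Gaussian variables $Y_i$ and an absolute constant $C$,

$$
\Big\|\sum_iY_i\Big\|_{\psi_2}^2\le C\sum_i\|Y_i\|_{\psi_2}^2. \tag{S.1}
$$

### S1. Two Lemmas

The first lemma concerns a single task, whose index we suppress. Theorem 1 uses only the weight $w\equiv1$.

**Lemma 1.** *Assume Condition 4. Let $\psi$ be bounded and integrable on $\mathbb R$, and let $w$ be continuously differentiable on $\mathbb R^p$ with $|w|+|\partial w/\partial x_1|\le1$. If $\|\delta\|\le\beta_{\min}/2$, then*

$$
\Big|\mathbb E\Big[w(x)\big\{\psi(y\tilde x^\top(\theta^*+\delta))-\psi(y\tilde x^\top\theta^*)\big\}\Big]\Big|\le\frac{4C_3\|\delta\|}{\beta_{\min}^2}\int|\psi| .
$$

**Proof.** Condition on $(y,x_{-1})$, and regard $q=wf$ as a function of $x_1$. For $s\in[0,1]$ let $\theta=\theta^*+s\delta$, with intercept $\theta_0$ and slopes $(\theta_1,\theta_{-1})$. Then $|\theta_1|\ge\beta_{\min}/2$. Substituting $z=y\tilde x^\top\theta$ for $x_1$, the conditional mean of $w(x)\psi(y\tilde x^\top\theta)$ becomes

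$$
\int\psi(z)\frac{q(t)}{|\theta_1|}\,dz,\qquad t=\frac{yz-\theta_0-\theta_{-1}^\top x_{-1}}{\theta_1}.
$$

We have $\partial t/\partial s=-(\delta_0+\delta_1t+\delta_{-1}^\top x_{-1})/\theta_1$. Condition 4, with $a$ parallel to $\delta_{-1}$, therefore gives

$$
\Big|\frac{\partial}{\partial s}\frac{q(t)}{|\theta_1|}\Big|
=\frac{|\delta_1q(t)+(\delta_0+\delta_1t+\delta_{-1}^\top x_{-1})q'(t)|}{\theta_1^2}
\le\frac{4\|\delta\|}{\beta_{\min}^2}\,\mathcal E(x_{-1}).
$$

Integrate over $s\in[0,1]$, then against $|\psi(z)|\,dz$, and take expectations. $\square$

**Lemma 2.** *Assume (3.1) and Condition 1. Let $G(D)=N^{-1}\sum_i\ell_i(\langle X_i,D\rangle)$, where each $\ell_i$ is 1-Lipschitz, vanishes at $0$, and may depend on observation $i$. For every $k>0$ there is a constant $C$ such that, with $\tau=Ca_N$ and for each fixed $\rho>0$,*

$$
\mathbb P\Big\{\mathbb EG(D)-G(D)\le2\tau\Omega(D)+\tau\rho\ \text{ whenever }|D|\le\rho\Big\}\ge1-(p\vee N)^{-k}.
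$$

**Proof.** All suprema are over the ball $|D|\le\rho$. Put

$$
Z=\sup_D\{\mathbb EG(D)-G(D)-2\tau\Omega(D)\}.
$$

Taking $D=0$ shows that $Z\ge0$, so Markov's inequality applies once we bound $\mathbb EZ$.

Let $\varepsilon_i$ be independent random signs. By Jensen's inequality, replacing $\mathbb EG$ by an independent copy $G'$ can only increase $\mathbb EZ$. The summands of $G'-G$ are independent and symmetric, so we may multiply them by the $\varepsilon_i$. Splitting the supremum in two gives

$$
\mathbb EZ\le2\,\mathbb E\sup_D\Big\{\frac1N\sum_i\varepsilon_i\ell_i(\langle X_i,D\rangle)-\tau\Omega(D)\Big\}.
$$

We now replace each $\ell_i$ in turn by the identity. Fix the data and all signs but $\varepsilon_i$. Write $t_D=\langle X_i,D\rangle$, and let $\Lambda(D)$ collect the other terms. Then

$$
\begin{aligned}
\mathbb E_{\varepsilon_i}\sup_D\Big\{\Lambda(D)+\frac{\varepsilon_i\ell_i(t_D)}N\Big\}
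&=\frac12\sup_{D,D'}\Big\{\Lambda(D)+\Lambda(D')+\frac{\ell_i(t_D)-\ell_i(t_{D'})}N\Big\}\\
&\le\frac12\sup_{D,D'}\Big\{\Lambda(D)+\Lambda(D')+\frac{|t_D-t_{D'}|}N\Big\}
=\mathbb E_{\varepsilon_i}\sup_D\Big\{\Lambda(D)+\frac{\varepsilon_it_D}N\Big\}.
\end{aligned}
$$

The last step drops the absolute value by symmetry in $D$ and $D'$. With $\xi=N^{-1}\sum_i\varepsilon_iX_i$ and $W=\Omega^*(\xi)$, duality and (2.1) now give

$$
\mathbb EZ\le2\,\mathbb E\sup_D\{\langle\xi,D\rangle-\tau\Omega(D)\}\le2\rho\sqrt{p+1}\;\mathbb E(W-\tau)_+ .
$$

By (S.1) and (3.1), there is a constant $\sigma$ with $\mathbb E\exp(MN\xi_{jm}^2/\sigma^2)\le2$ for every entry of $\xi$. The entries in a row come from different tasks and are independent. Hence

$$
\mathbb E\exp(NW^2/\sigma^2)\le(p+1)2^M.
$$

Take $\tau=\sigma\sqrt{k+3}\,a_N$. Since $N\tau^2/\sigma^2\ge1$, we have $(W-\tau)_+\le\tau(W^2/\tau^2-1)_+\le\tau\exp\{N(W^2-\tau^2)/\sigma^2\}$. Therefore

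$$
\mathbb P(Z>\tau\rho)\le\frac{\mathbb EZ}{\tau\rho}\le2^{M+1}(p+1)^{3/2}e^{-(k+3)\{M+\log(p\vee N)\}}\le(p\vee N)^{-k}.\qquad\square
$$

### S2. Proof of Theorem 1

Let $\psi=\phi_h-\phi$. The second difference $\phi(z+v)+\phi(z-v)-2\phi(z)$ equals $(|v|-|z-1|)_+$, a triangle of area $v^2$. Averaging over the symmetric density $K_h$ shows that $\psi$ is bounded and nonnegative, with $\int\psi=\kappa h^2/2$. This also holds trivially for $h=0$. Lemma 1, summed over tasks with weights $n_m/N$, gives

$$
\big|(\mathbb EL-R)(\Theta^*+D)-(\mathbb EL-R)(\Theta^*)\big|\le C(h/\beta_{\min})^2|D|\qquad\text{if }\sqrt M|D|\le\beta_{\min}/2.
$$

Since $\phi_h$ is 1-Lipschitz, Lemma 2 applies to $G(D)=L(\Theta^*+D)-L(\Theta^*)$. Add the two bounds and use $|D|\le\Omega(D)$. We obtain a constant $C_4$ such that, for each fixed $\rho\in(0,\beta_{\min}/(2\sqrt M)]$, with probability at least $1-(p\vee N)^{-k}$,

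$$
0\le R(\Theta^*+D)-R(\Theta^*)\le L(\Theta^*+D)-L(\Theta^*)+C_4d_N\Omega(D)\quad\text{whenever }|D|=\rho. \tag{S.2}
$$

Take $\rho=\rho_N$ and $\lambda\ge2\gamma C_4d_N$, and work on this event. Suppose that $F(\Theta^*+D)\le F(\Theta^*)$ for some $D$ with $|D|=\rho_N$. The triangle inequality gives

$$
L(\Theta^*+D)-L(\Theta^*)\le\lambda\{\mathcal P(\Theta^*)-\mathcal P(\Theta^*+D)\}\le\lambda\{\mathcal P_S(D)-\mathcal P_{S^c}(D)\}.
$$

Inserting this and (3.2) into (S.2) yields

$$
0\le R(\Theta^*+D)-R(\Theta^*)\le\frac\lambda2\{U(D)+3\mathcal P_S(D)-\mathcal P_{S^c}(D)\}\le2\gamma\lambda r_s\rho_N. \tag{S.3}
$$

The expression in braces is nonnegative, so $D\in\mathbb C$. Condition 3 therefore holds along the segment from $0$ to $D$. As $\Theta^*$ minimizes $R$, Taylor's formula gives

$$
R(\Theta^*+D)-R(\Theta^*)=\sum_m\frac{n_m}N\int_0^1(1-s)\,\delta^{(m)\top}H^{(m)}(\theta^{*(m)}+s\delta^{(m)})\,\delta^{(m)}\,ds\ge\frac{c_-C_2}2\rho_N^2 .
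$$

The right side equals $\frac52\gamma\lambda r_s\rho_N$, contradicting (S.3). Thus $F(\Theta^*+D)>F(\Theta^*)$ on the sphere $|D|=\rho_N$, and by convexity

$$
F(\Theta^*+D)>F(\Theta^*)\quad\text{whenever }|D|\ge\rho_N. \tag{S.4}
$$

So $F$ attains its minimum, and only at points with $|D|<\rho_N$. By (2.1), the sum of the three errors in the theorem is at most $\sqrt3\,|D|$. $\square$

**Remark 3.** Taylor's formula needs no extra regularity here. In the notation of the proof of Lemma 1 with $z=1$, the hinge risk given $(y,x_{-1})$ has the continuous, nonnegative second derivative $(\delta_0+\delta_1t+\delta_{-1}^\top x_{-1})^2f(t\mid x_{-1})/|\theta_1|$ in $s$. Its expectation is $\delta^\top H(\theta)\delta$. The formula therefore holds conditionally, and then unconditionally by Tonelli's theorem.

### S3. Proof of Theorem 2

Since $d_N=o(\lambda)$, (S.4) holds with probability tending to one.

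*Step 1: the score.* Fix $N$ and apply (S.2) with $k=1$ along a sequence of radii tending to zero. By Fatou's lemma, infinitely many of these events occur with probability at least $1-(p\vee N)^{-1}$. Dividing by the radius and passing to the limit gives $-\langle\nabla L(\Theta^*),D\rangle\le C_4d_N\Omega(D)$ for every $D$. Hence

$$
\Omega^*(\nabla L(\Theta^*))\le C_4d_N=o(\lambda). \tag{S.5}
$$

*Step 2: the linearization.* The Hessian $\nabla^2L$ is block diagonal over tasks, with entries

$$
\widehat H^{(m)}_{jl}(\Theta)=\frac1N\sum_{i\text{ in task }m}\tilde x_{ij}\tilde x_{il}\,K_h(1-\langle X_i,\Theta\rangle).
$$

Let $B=C\sqrt{\log(p\vee N)}\ge1$ with $C$ large. By Condition 1 and a union bound, all $|\tilde x_{ij}|\le B$ with probability tending to one. Choose a smooth function $\chi$ with $\chi(t)=t$ on $[-B,B]$, $|\chi|\le2B$ and $|\chi'|\le1$. On this event, the entries are unchanged if we replace $\tilde x_j\tilde x_l$ by $w(x)=\chi(\tilde x_j)\chi(\tilde x_l)$. We make this replacement, and note that $|w|+|\partial w/\partial x_1|\le8B^2$.

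Consider perturbations $D$ that are supported on $\mathcal I$ and have $|D|\le\rho_N$. They satisfy $\Omega(D)\le Cr_s\rho_N$ by (3.2). We bound the increment $\widehat H^{(m)}_{jl}(\Theta^*+D)-\widehat H^{(m)}_{jl}(\Theta^*)$ in two parts.

- Lemma 1, with $\psi=K_h(1-\cdot)$ and weight $w/(8B^2)$, bounds its mean in absolute value by $CB^2\rho_N/(\sqrt M\beta_{\min}^2)$.
- The function $w(x_i)K_h(1-\cdot)$ is $CB^2h^{-2}$-Lipschitz. Apply Lemma 2 with $k=4$ to the rescaled increment and to its negative, taking $\ell_i=0$ outside task $m$. A union bound over the $2(p+1)^2M$ cases bounds all centered increments by $CB^2h^{-2}a_Nr_s\rho_N$, uniformly in $D$, with probability tending to one.

For large $N$ we have $h\le\beta_{\min}^2$, $a_N\le\lambda$ and $\sqrt Mr_s\lambda\le h$. Every increment is then at most $\epsilon=CB^2\rho_N/(\sqrt Mh)$ in absolute value.

Integrating the Hessian along the segment shows that entry $(j,m)$ of $\nabla L(\Theta^*+D)-\nabla L(\Theta^*)-\nabla^2L(\Theta^*)D$ is bounded by $\epsilon\sum_l|D_{lm}|$. By the triangle inequality and (3.3), the $\Omega^*$ norm of this matrix is at most

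$$
M\epsilon\,\Omega(D)\le CB^2\sqrt M\,r_s^3\lambda^2/h=o(\lambda).
$$

Together with (S.5), this gives, uniformly over these $D$,

$$
\Omega^*(V)=o(\lambda),\qquad\text{where }V=\nabla L(\Theta^*+D)-\nabla^2L(\Theta^*)D. \tag{S.6}
$$

*Step 3: the supports.* By (S.4), $F$ has a minimizer $\tilde\vartheta$ on the subspace $\vartheta_{\mathcal I^c}=0$, and its perturbation $D$ satisfies $|D|<\rho_N$. Let $g$ be the gradient of $L$ with respect to $\vartheta$ at $\tilde\vartheta$. The chain rule gives

$$
g=\Gamma(\tilde\vartheta-\vartheta^*)+e,\qquad e_b=V_0,\quad e_{\mu_j}=\mathbf 1^\top V_j,\quad e_{\mathbf a_j}=T^\top V_j .
$$

Since $T(T^\top T)^{-1}T^\top$ is an orthogonal projection, both $\|e\|_{\mathcal D}$ and $M^{-1/2}\|e_b\|$ are at most $\gamma\Omega^*(V)$. They are thus $o(\lambda)$ by (S.6).

Optimality on the subspace means that $-g_{\mathcal I}$ is a subgradient of $\lambda\mathcal P$ there. In particular, $g_b=0$ and $\|g_{\mathcal I}\|_{\mathcal D}\le\lambda$. Eliminating $\tilde\vartheta-\vartheta^*$ by Condition 6 gives $g_{\mathcal I^c}=Q(g_{\mathcal I}-e_{\mathcal I})+e_{\mathcal I^c}$. Condition 7 then yields

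$$
\|g_{\mathcal I^c}\|_{\mathcal D}\le(1-\eta_0)\lambda+o(\lambda)<\lambda .
$$

For any $\vartheta$, convexity of $L$ and the subgradient property imply

$$
F(\vartheta)-F(\tilde\vartheta)\ge g_{\mathcal I^c}^\top\vartheta_{\mathcal I^c}+\lambda\mathcal P(\vartheta_{\mathcal I^c})\ge(\lambda-\|g_{\mathcal I^c}\|_{\mathcal D})\,\mathcal P(\vartheta_{\mathcal I^c}).
$$

Every minimizer of $F$ therefore vanishes on $\mathcal I^c$. Finally, (S.4) and (2.1) bound each $|\widehat\mu_{h,j}-\mu_j^*|$ and each $M^{-1/2}\|\widehat A_{h,j}-A_j^*\|$ by $\rho_N$. Since $\rho_N=o(\nu_N)$ by Condition 8, no active coordinate or row is estimated as zero. $\square$

## References

Bickel, P. J., Ritov, Y., and Tsybakov, A. B. "Simultaneous analysis of Lasso and Dantzig selector." *The Annals of Statistics*, 37(4):1705–1732 (2009).

Chinot, G., Lecué, G., and Lerasle, M. "Robust high dimensional learning for Lipschitz and convex losses." *Journal of Machine Learning Research*, 21 (2020). arXiv:1905.04281.

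Cortes, C. and Vapnik, V. "Support-vector networks." *Machine Learning*, 20(3):273–297 (1995).

Dedieu, A. "Improved error rates for sparse (group) learning with Lipschitz loss functions." arXiv:1910.08880 (2019).

Fernandes, M., Guerre, E., and Horta, E. "Smoothing quantile regressions." *Journal of Business & Economic Statistics*, 39(1):338–357 (2021).

Koo, J.-Y., Lee, Y., Kim, Y., and Park, C. "A Bahadur representation of the linear support vector machine." *Journal of Machine Learning Research*, 9:1343–1368 (2008).

Ledoux, M. and Talagrand, M. *Probability in Banach Spaces*. Berlin: Springer (1991).

Liang, T., Rakhlin, A., and Sridharan, K. "Learning with square loss: Localization through offset Rademacher complexity." In *Proceedings of the 28th Conference on Learning Theory* (2015). arXiv:1502.06134.

Meir, R. and Zhang, T. "Generalization error bounds for Bayesian mixture algorithms." *Journal of Machine Learning Research*, 4:839–860 (2003).

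Negahban, S. N., Ravikumar, P., Wainwright, M. J., and Yu, B. "A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers." *Statistical Science*, 27(4):538–557 (2012).

Peng, B., Wang, L., and Wu, Y. "An error bound for $L_1$-norm support vector machine coefficients in ultra-high dimension." *Journal of Machine Learning Research*, 17(233):1–26 (2016).

Peng, L., Wang, Y., Liu, X., and Lian, H. "Multitask smoothed support vector machines for high-dimensional heterogeneous data." *Statistica Sinica*, accepted, doi:10.5705/ss.202026.0338 (2026).

Tan, K. M., Wang, L., and Zhou, W.-X. "High-dimensional quantile regression: Convolution smoothing and concave regularization." *Journal of the Royal Statistical Society: Series B*, 84(1):205–233 (2022).

van de Geer, S. A. "On non-asymptotic bounds for estimation in generalized linear models with highly correlated design." arXiv:0709.0844 (2007).

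van de Geer, S. A. "High-dimensional generalized linear models and the lasso." *The Annals of Statistics*, 36(2):614–645 (2008).

Vershynin, R. *High-Dimensional Probability*. Cambridge: Cambridge University Press (2018).

Wainwright, M. J. "Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso)." *IEEE Transactions on Information Theory*, 55(5):2183–2202 (2009).

Wang, B., Zhou, L., Gu, Y., and Zou, H. "Density-convoluted support vector machines for high-dimensional classification." *IEEE Transactions on Information Theory*, 69(4):2523–2536 (2023).

Zhou, S., Xia, J., and Zhang, J. "Statistical inference for smoothed support vector machines in high dimensions: From offline to online data." arXiv:2605.15911 (2026).
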